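# A SHORT PROOF OF A CONVERGENCE THEOREM FOR NEWTON-LIKE METHODS WITH A NONDIFFERENTIABLE TERM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note concerns the iteration

$$z_{n+1}=z_n-A(z_n)^{-1}(F(z_n)+G(z_n)),\quad n=0,1,2,\dots \tag{1}$$

for solving

$$F(x)+G(x)=0,\quad x\in\bar U(z^0,R). \tag{2}$$

Open and closed balls of a Banach space $X$ are written $U$ and $\bar U$. The maps $F,G$ take $\bar U(z^0,R)$ into a Banach space $Y$, and $F$ is continuous on this ball and Fréchet differentiable in its interior. Each $A(x):X\to Y$ is bounded and linear, and $A(z^0)$ is invertible. Whenever $\|x-z^0\|\le r\le R$ and $\|y-x\|\le R-r$, we require

$$\|A(z^0)^{-1}(A(x)-A(z^0))\|\le B_1(r), \tag{3}$$

$$\|A(z^0)^{-1}(F'(y)-A(x))\|\le B_2(R,r+\|y-x\|)-B_1(r)\quad (y\text{ interior}), \tag{4}$$

$$\|A(z^0)^{-1}(G(y)-G(x))\|\le B_3(R,\|y-x\|), \tag{5}$$

where

(a) $B_1$ is nonnegative;

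(b) $B_2(R,\cdot)$ is continuous and strictly increasing;

(c) $B_3(R,t)=kt$ for some $k\ge0$.

Iterations of this type were studied by Zincenko [9], Rheinboldt [6], Zabrejko and Nguen [8], and Chen and Yamamoto [2]. Extending [2], Argyros [1, Theorem 1] gave a domain of starting points, error bounds and a uniqueness ball. We give a short proof of that theorem.

Conditions (3)–(5) are the hypotheses of [1] *in the form in which its proof uses them*, and (b) is the strict convexity asserted there. The conditions printed in [1] are weaker. They have $\|x-z^0\|$ in place of its upper bound $r$, and they cover fewer pairs $x,y$. **Under the printed conditions the theorem is false.** Section 3 shows that each of these two differences, by itself, invalidates the error bounds. It also shows that existence and uniqueness survive if $G$ is continuous. Under (3)–(5) we obtain every conclusion of the theorem, with one necessary exception: a constant sequence may lie on the boundary of the open ball that is claimed to contain it.

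The method is Kantorovich's majorant principle [4], and the nested balls used below are classical. For Newton's method, concise proofs were given by Ferreira and Svaiter [3] and by Lecerf and Saadé [5]. The closest to ours is [3], which also compares the residual with a scalar majorant and excludes distant solutions by linearizing at the center.

The simplification is that the step bound, existence and uniqueness, which are separate arguments in [3], all come from substitutions in one inequality, (11). One integral replaces the three integral estimates of [1]. Its positivity also settles the scalar iteration, which [1] and [7] treat by differentiating the iteration map. We need no derivative of $B_1$ and no use of L'Hospital's rule.

## 2. Convergence Results

Following [1], let $a=\|A(z^0)^{-1}(F(z^0)+G(z^0))\|>0$ and

$$\alpha(r)=a-r+\int_0^rB_2(R,t)\,dt+kr,\qquad w(r)=1-B_1(r).$$

Assume $\alpha(R)\le0$. Being strictly convex, $\alpha$ has a single minimum point $r^*$ in $[0,R]$, and its least zero $t^*$ lies in $(0,r^*]$. Put

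$$v(r)=\alpha(r)-\alpha(r^*),\qquad u(r)=\frac{v(r)}{w(r)}\ \ (r<r^*),\qquad u(r^*)=0,$$

$$r_{n+1}=r_n+u(r_n),\qquad r_0\in[0,r^*]. \tag{6}$$

After translating and multiplying $F,G,A$ by $A(z^0)^{-1}$, we may suppose that $z^0=0$, $Y=X$ and $A(0)=I$. This normalization is used from now on, and we write $H=F+G$.

**Proposition 1.** *Assume* (3)–(5), (a)–(c) *and* $\alpha(R)\le0$. *If* $\|x\|\le r\le s\le R$ *and* $\|y-x\|\le s-r$, *then*

$$\|H(y)-H(x)-A(x)(y-x)\|\le v(s)-v(r)+w(r)(s-r). \tag{7}$$

*For* $r<r^*$ *we have* $w(r)>0$ *and* $0<u(r)<r^*-r$. *The sequence* (6) *converges to* $r^*$.

*Proof.* The right side of (7) equals

$$E(r,s)=\int_r^s\bigl(B_2(R,t)-B_1(r)+k\bigr)\,dt .$$

Taking $x=y=0$ in (4) gives $B_1(r)\le B_2(R,r)$, so the integrand is positive for $t>r$. Let $d=\|y-x\|$. By (4), the derivative of $\theta\mapsto F(x+\theta(y-x))-\theta A(x)(y-x)$ has norm at most $(B_2(R,r+\theta d)-B_1(r))\,d$ on $(0,1)$. The mean value inequality and (5) therefore bound the left side of (7) by $E(r,r+d)\le E(r,s)$.

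For $r<r^*$, the inequality $E(r,r^*)>0$ says that

$$w(r)(r^*-r)>v(r)>0,$$

which is the second assertion. Hence $r_n$ is nondecreasing and at most $r^*$. Since $w\le1$, we have $v(r_n)\le r_{n+1}-r_n\to0$, so the limit is $r^*$. ∎

In particular, $u$ is continuous at $r^*$, so our value $u(r^*)=0$ agrees with [1]. By (3) and the Neumann series, $A(x)$ is invertible for $\|x\|\le r<r^*$, with $\|A(x)^{-1}\|\le1/w(r)$ and $\|A(x)\|\le2$.

Let $\tilde U=U(z^0,R)$ if $\alpha(R)=0$ and $t^*<R$, and let $\tilde U=\bar U(z^0,R)$ otherwise. Put

$$R_z=\{r\in[0,r^*]:\ \|z-z^0\|\le r,\ \|A(z)^{-1}H(z)\|\le u(r)\},\qquad D=\{z:\ R_z\ne\emptyset\},$$

with $R_z$ empty if $A(z)$ is not invertible.

**Theorem 1.** *Assume* (3)–(5), (a)–(c) *and* $\alpha(R)\le0$.

(i) *Equation* (2) *has exactly one solution* $x^*$ *in* $\tilde U$, *and* $x^*\in\bar U(z^0,t^*)$.

(ii) *If* $z_0\in D$ *and* $r_0\in R_{z_0}$, *then* (1) *is well defined, converges to* $x^*$, *and satisfies*

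$$\|z_{n+1}-z_n\|\le r_{n+1}-r_n, \tag{8}$$

$$\|x^*-z_n\|\le r^*-r_n. \tag{9}$$

*If* $r_0<r^*$, *all iterates lie in* $U(z^0,r^*)$. *If* $r_0=r^*$, *they all equal* $x^*$.

*The choice* $z_0=z^0$, $r_0=0$ *is admissible. Thus* (8) *and* (9) *hold for the resulting sequences, denoted* $x_n$ *and* $s_n$.

*Proof.* The choice $(z_0,r_0)=(0,0)$ is admissible because $a\le v(0)\le u(0)$. Take any admissible pair with $r_0<r^*$, so that $r_n<r^*$ for all $n$. Suppose that $z_n,z_{n+1}$ are defined and

$$\|z_n\|\le r_n,\qquad\|z_{n+1}-z_n\|\le r_{n+1}-r_n, \tag{10}$$

as is the case for $n=0$. In (7) put $x=z_n$ and $r=r_n$, and substitute $H(z_n)=-A(z_n)(z_{n+1}-z_n)$ and $v(r_n)=w(r_n)(r_{n+1}-r_n)$. For $r_n\le s\le R$ and $\|y-z_n\|\le s-r_n$, this gives

$$\|H(y)-A(z_n)(y-z_{n+1})\|\le v(s)+w(r_n)(s-r_{n+1}). \tag{11}$$

*Take $s=r_{n+1}$ and $y=z_{n+1}$.* Then $\|H(z_{n+1})\|\le v(r_{n+1})$. Since $\|z_{n+1}\|\le r_{n+1}$, the next step is defined and has length at most $v(r_{n+1})/w(r_{n+1})=r_{n+2}-r_{n+1}$. So (10) holds for all $n$. The closed balls $K_n=\bar U(z_n,r^*-r_n)$ are therefore nested in $\bar U(0,r^*)$, and they shrink to a point $z^*$.

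*Take $s=r^*$.* Then

$$\|H(y)-A(z_n)(y-z_{n+1})\|\le w(r_n)(r^*-r_{n+1})\qquad(y\in K_n). \tag{12}$$

For $y=z^*$ this gives $\|H(z^*)\|\le3(r^*-r_{n+1})\to0$, so $z^*$ is a solution. For a solution $y\in K_n$ it gives $y\in K_{n+1}$, because $\|A(z_n)^{-1}\|\le1/w(r_n)$. So $z^*$ is the only solution in $K_0$.

For the pair $(0,0)$ we have $K_0=\bar U(0,r^*)$. This ball thus contains exactly one solution $x^*$, and $z^*=x^*$ for every pair. If $r_0=r^*$, then $u(r_0)=0$, so $z_0$ is a solution in this ball and $z_n=x^*$ for all $n$. This proves (ii).

Finally, let $y$ be any solution of (2) and let $s=\|y\|$. By (7) with $x=0$ and $r=0$,

$$s-a\le\|H(0)+y\|\le\alpha(s)-a+s,$$

so $\alpha(s)\ge0$. As $\alpha<0$ on $(t^*,R)$, either $s\le t^*$, or $s=R>t^*$ and $\alpha(R)=0$. In the second case $r^*<R$, and $y$ belongs neither to $\bar U(0,r^*)$ nor to $\tilde U$. Hence $x^*$, and every solution in $\tilde U$, lies in $\bar U(0,t^*)\subseteq\bar U(0,r^*)\cap\tilde U$. This proves (i). ∎

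The case $r_0=r^*$, which the proof in [1] omits, must be stated separately. For $F(x)=x-\frac34-\frac14x^2$, $G=0$, $A=F'$, $R=1$, $k=0$ and $B_1(t)=B_2(R,t)=t/2$, the point $x^*=1=r^*$ belongs to $D$ but not to $U(0,r^*)$.

We did not assume that $B_1$ or $B_2$ vanishes at $0$. The variant in [1] for $A(z^0)\ne F'(z^0)$, with its conditions read as in (3)–(5), is therefore the special case $B_1=\bar B_1+b$, $B_2=\bar B_2+b+c$.

## 3. Applications

We now examine the conditions as printed in [1]. Nothing in this section is needed for Theorem 1. For $x,y\in\bar U(0,r)$ with $\|x-y\|\le R-r$, and for $t\in[0,1]$, they read

$$\begin{aligned}\|A(x)-I\|&\le B_1(\|x\|),\\ \|F'(x+t(y-x))-A(x)\|&\le B_2(r,\|x\|+t\|y-x\|)-B_1(\|x\|),\\ \|G(x)-G(y)\|&\le B_3(r,\|x-y\|).\end{aligned}\tag{13}$$

Here $B_1(0)=0$ and $B_1'>0$. The functions $B_2,B_3$ are continuous, nondecreasing and zero at $(0,0)$, and $B_3$ is linear in its second variable. For $r'\ge0$, the function $B_2(r+r',r)-B_1(r)$ is nonnegative and nondecreasing.

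These conditions imply (3)–(5) and (a)–(c) after two amendments:

(A) the restriction $\|x-y\|\le R-r$ is dropped;

(B) $r\mapsto B_2(R,r+h)-B_1(r)$ is nondecreasing for each $h\ge0$.

Neither amendment suffices alone. In both examples below, $X=\mathbb R$, $R=1$, $G=0$, $B_3=0$ and $B_2(r,t)=2B_1(t)$. Also $F'=1-f$ with $0\le f(y)\le2B_1(|y|)$. Consequently, at any $x$ where $A(x)=1-B_1(|x|)$, we have for all $y$

$$|F'(y)-A(x)|=|f(y)-B_1(|x|)|\le2B_1(|x|+|y-x|)-B_1(|x|). \tag{14}$$

**Example 1: (A) without (B).** Let $B_1(t)=(1-e^{-mt})/4$ and

$$F(x)=x-\tfrac14-\int_0^x2B_1(|t|)\,dt,\qquad A(x)=1-B_1(|x|).$$

By (14), the conditions (13) hold without the restriction. On $[0,1]$ we have $\alpha=-F$ and $\alpha'<-\frac12$, so $\alpha(1)<0$ and $r^*=1$.

As $m\to\infty$, $\alpha(r)\to\frac14-\frac r2$ uniformly and $w(\frac12)\to\frac34$. Hence the only solution $x^*$ tends to $\frac12$, and $u(\frac12)\to\frac13>a=\frac14$. For large $m$ we may therefore take $z_0=0$ and $r_0=\frac12$. Then $z_1=\frac14$, and

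$$|x^*-z_1|\to\tfrac14,\qquad r^*-r_1\to\tfrac16 .$$

So (9) fails for large $m$.

**Example 2: (B) without (A).** For small $\varepsilon>0$ let $B_1(t)=\varepsilon t$, $p=1-\varepsilon$ and $J=[1-2\varepsilon,\,1-\varepsilon/2]$. Choose a continuous $f$ with $0\le f(t)\le2\varepsilon|t|$ that vanishes on $J$ and equals $2\varepsilon|t|$ at distance at least $\varepsilon^2$ from $J$. Put

$$F(x)=x-p-\int_0^xf(t)\,dt,\qquad A(x)=1-\varepsilon|x|\ \ (x\ne p),\qquad A(p)=1+\varepsilon p.$$

Condition (B) is clear, and (14) gives (13) for $x\ne p$. For $x=p$ the restriction forces $y\in J$. There $|F'-A(p)|=\varepsilon p$, so (13) holds again.

Now $\alpha(r)=p-r+\varepsilon r^2$, so $\alpha(1)=0$, $r^*=1$ and $x_1=s_1=p$. Since $0\le F(1)=O(\varepsilon^2)$ and $F'\ge1-2\varepsilon$, the only solution is $x^*=1-O(\varepsilon^2)$. We find

$$A(p)(x^*-x_2)=\int_p^{x^*}(\varepsilon p+f(t))\,dt=2\varepsilon^2+O(\varepsilon^3),$$

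$$w(p)(r^*-s_2)=w(p)(1-p)-\alpha(p)=\varepsilon^2 .$$

Both $A(p)$ and $w(p)$ tend to $1$ as $\varepsilon\to0$. So (9) fails for small $\varepsilon$, even for the iteration started at the center.

Part (i) needs neither amendment. To see this we freeze the operator $A$, as in [7, Lemma 3]. Continuity of $G$ has to be assumed, because (13) says nothing about its values on the boundary sphere.

**Proposition 2.** *Assume the printed conditions* (13), *that* $G$ *is continuous on the closed ball, and that* $\alpha(R)\le0$. *Then part* (i) *of Theorem* 1 *holds, with* $t^*$ *the least zero of* $\alpha$.

*Proof.* The function $\beta(t)=B_2(t,t)$ is continuous. It is strictly increasing, because $B_1$ is and $\beta-B_1$ is nondecreasing. Taking $y=x$ and $r=\|x\|$ in (13) gives $\|F'(x)-I\|\le\beta(\|x\|)$. Subdividing segments shows that $G$ is $k$-Lipschitz on the open ball, and hence on the closed ball.

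Theorem 1 therefore applies with $I$, $0$, $\beta$ in place of $A(x)$, $B_1$, $B_2(R,\cdot)$. The new majorant $\tilde\alpha$ satisfies

$$\alpha(r)-\tilde\alpha(r)=\int_0^r\bigl(B_2(R,t)-\beta(t)\bigr)\,dt,$$

with a nonnegative integrand. So $\tilde\alpha(R)\le0$, and the least zero of $\tilde\alpha$ is at most $t^*$. If $\tilde\alpha(R)<0$, the solution is unique in the whole closed ball. Otherwise $\tilde\alpha=\alpha$, and the two uniqueness sets coincide. ∎

Strictness in (b) can also be dropped if the hypotheses of Proposition 2 hold together with (3)–(5), with $r^*$ taken to be the least minimum point of $\alpha$. The integrand in Proposition 1 is still positive, since $B_2(R,t)\ge B_1(t)>B_1(r)$ for $t>r$. Proposition 2 then replaces the last paragraph of the proof of Theorem 1.
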